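# Beyond Visibility: A Series Test and an Iterated Logarithm for Worst-Case Adaptation in Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Nguyen proved that visibility of the optimal law is necessary and sufficient for matching the gap-dependent regret of a learner that knows the moments. We show that their converse fails for worst-case regret, and we find the condition that replaces it. A class of optimal laws containing the point masses admits the known-moment minimax rate if and only if it passes a series test. The constant in the test gives the price of adaptation up to a universal factor. For upper tails that decay at least like $t^{-\beta}$, visibility requires $\beta>1$, whereas worst-case adaptation is free exactly when $\beta>2/3$. At $\beta=2/3$ the optimal two-armed regret under an unknown variance has order $\sqrt{T\log\log T}$. Below $2/3$ it has order $T^{(4-4\beta)/(6-5\beta)}$.

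## 1 Introduction

A bandit learner that does not know the reward scale must decide how long to keep sampling an arm that looks poor. Suppose all rewards have a moment of order $1+\varepsilon\in(1,2]$ bounded by $u$, and put $\gamma=\varepsilon/(1+\varepsilon)$. When $(\varepsilon,u)$ is known, the minimax regret over $K$ arms and $T$ rounds has order $u^{1/(1+\varepsilon)}K^\gamma T^{1-\gamma}$ (Bubeck et al., 2013; Wei and Srivastava, 2020). The rate is lost when the parameters are unknown (Genalti et al., 2024), and Genalti and Metelli (2025) asked for the best assumption that restores known-parameter performance. Do and Nguyen (2026) settle this for gap-dependent logarithmic regret. The optimal law must be *visible*: the mean carried by an event of small probability $p$ is at most a constant times $\sqrt p$ times the spread of the remaining rewards. Visibility also gives the worst-case rate, up to a logarithm. Their converse, however, concerns strategies that leave a poor arm after $O(\log T)$ pulls, and a worst-case guarantee leaves room for many more.

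We determine how much weaker the assumption can then be. Consider an arm that appears to have gap $x$ and spread $2^kx$. A worst-case guarantee permits about $2^kB$ pulls of it, with $B=\sqrt{T/K}$. Let $p_k(x)$ be the smallest probability of a tail that hides mean $x$ behind rewards of that spread. The permitted pulls miss this tail with probability about $\exp(-B2^kp_k(x))$. The learner can be misled at any scale $k$, and the quantity that decides adaptation is
$$\Psi(B,x)=\sum_{k\ge0}\exp\bigl(-B2^kp_k(x)\bigr).$$

### 1.1 Our results

**The frontier.** Theorem 3 bounds regret above and below by this series, law by law. Corollary 4 turns the bounds into a necessary and sufficient test for a class of optimal laws, for raw moments and for centered ones. One learner, which receives only $K$ and $T$, attains the known-parameter rate with no logarithmic loss on every class that passes the test.

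**A threshold at two thirds.** Theorem 6 computes the price of adaptation on a scale $\mathcal P_\beta$ of one-sided decay conditions. The class $\mathcal P_1$ contains every integrable Pareto law and lies in none of the visibility classes of Do and Nguyen. Its price is nevertheless bounded, and so is that of $\mathcal P_\beta$ for every $\beta>2/3$. Below $2/3$ the price is an explicit power of $T/K$.

**An iterated logarithm.** At $\beta=2/3$ each term of the series is harmless and their sum is not. The two-armed price has exact order $\sqrt{\log\log T}$. The lower bound compares one optimal law with order $\log T$ of its truncations at once.

**Visible laws and exponents.** Proposition 7 shows that the price on the visible class $\mathrm{VCV}(a,q)$ has order $(a+q^{-1/2})^{1/2}$. It also shows that the exponents at which a class permits adaptation can omit an arbitrary open interval. The gap-dependent frontier depends on the largest exponent only.

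### 1.2 Related work

**Adaptation to unknown moments.** The closest work is Do and Nguyen (2026). We use their truncated quantities and their device of conditioning a law to obtain a competitor for a deterministic arm. Huang et al. (2022) attain the worst-case rate without logarithms when the optimal rewards are truncated non-positive, a sufficient condition that passes our test. Genalti and Metelli (2026), building on Hadiji and Stoltz (2023), treat the problem without assumptions, where the finite-variance rate is $K^{1/3}T^{2/3}$ up to logarithms. They leave the best assumption open. With full information no assumption is needed (Shibukawa and Ito, 2026).

**Tools.** Our regret decomposition is that of MOSS (Audibert and Bubeck, 2009). A bonus inversely proportional to the sample size was used by Simchi-Levi et al. (2022) to control regret tails. Lemma 8 uses exponential bounds and truncations standard for self-normalized sums (Bercu and Touati, 2008; Jing et al., 2008). Our converse applies the second-moment method (Chung and Erdős, 1952) to events of the kind studied in series tests for partial maxima (Klass, 1985). Iterated logarithms caused by an unknown *gap* go back to Farrell (1964). Here the gap has the same order in all the compared instances, and the unknown *spread* causes the loss.

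## 2 Model, hiding costs and price

An instance consists of $K\ge2$ integrable reward laws, one of which has the strictly largest mean. The horizon $T\ge K$ is known, and $n=T/K$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i$, it is pulled $N_i$ times, and $R_T=\sum_i\Delta_i\mathbb E[N_i]$. For $\varepsilon\in(0,1]$ we write $r=1+\varepsilon$ and $\gamma=\varepsilon/r\le1/2$. The letter $c$ denotes universal constants. The symbols $\lesssim$ and $\asymp$ hide constants that are universal, except that they may depend on $\beta$ where it appears.

We treat two versions together. The *center* $z$ of a law with mean $\mu$ is $0$ in the **raw** version and $\mu$ in the **centered** version. Put $Y=X-z$ and $\sigma_\varepsilon=\|Y\|_r$. The scale of an instance is
$$s_\varepsilon=\max_i\|X_i-z^\star\|_r,$$
where $z^\star$ is the center of the optimal law. In the raw version $s_\varepsilon^r$ is the moment bound $u$. The centered scale is translation invariant and at most twice the raw one. In both versions $\Delta_i\le2s_\varepsilon$. Statements hold in each version unless one is named.

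**Definition 1 (Price of adaptation).** Let $\mathcal D$ be a class of integrable laws that contains all point masses, and let $\mathcal E\subseteq(0,1]$ contain $1$. The price $\Lambda_{K,T}(\mathcal D,\mathcal E)$ is the infimum of the constants $C$ for which some strategy satisfies
$$R_T\le C\,T\inf_{\varepsilon\in\mathcal E}s_\varepsilon n^{-\gamma}$$
on every $K$-armed instance whose optimal law is in $\mathcal D$. Put $\Lambda=\sup_{K,T}\Lambda_{K,T}$.

The choice $\mathcal E=(0,1]$ means that both moment parameters are unknown. The raw price is at most twice the centered price. For a specific class it therefore suffices to prove centered upper bounds and raw lower bounds.

For a law $\nu$ and $t\ge0$, let
$$p(t)=\mathbb P[|Y|>t],\qquad V(t)=\mathbb E[Y^2\mathbf 1_{|Y|\le t}],\qquad b(t)=\mathbb E[(X-\mu)\mathbf 1_{|Y|>t}].$$

**Definition 2 (Hiding costs).** For an integer $k\ge0$ and $x>0$, a threshold $t$ is *$(k,x)$-admissible* if
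$$p(t)\le1/2,\qquad b(t)\ge x,\qquad V(t)\le4^kx^2.$$
Let $p_k(x)$ be the infimum of $p(t)$ over these thresholds, with $\inf\emptyset=\infty$. Define
$$\Psi_\nu(B,x)=\sum_{k:\,p_k(x)<\infty}\exp\bigl(-B2^kp_k(x)\bigr),\qquad h_\nu(B)=\sup_{x>0}\,x\min\{1,\Psi_\nu(B,x)\}.$$

Both functions are non-increasing in $B$. Hölder's inequality gives $b(t)\le2\sigma_\varepsilon p(t)^\gamma$, so
$$p_k(x)\ge\frac1{M_\varepsilon(x)},\qquad\text{where } M_\varepsilon(x)=(2\sigma_\varepsilon/x)^{1/\gamma}.\tag{2.1}$$
The number $M_\varepsilon(x)$ is the sample size that resolves a gap $x$ when the moment is known. If an admissible threshold exists, then $M_\varepsilon(x)\ge2$ and $x\le2\sigma_\varepsilon$.

We also recall the classes of Do and Nguyen. For a reward set $E$ of probability $1-p$ and conditional mean $\mu_E$, put $b_E=(1-p)(\mu-\mu_E)$. A law is in $\mathcal V_\varepsilon(a,q)$, where $a\ge0$ and $0<q\le1/2$, if
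$$b_E\le a\,p^\gamma\|(X-\mu_E)\mathbf 1_E\|_r$$
whenever $0<p\le q$ and the norm is finite. The class $\mathcal V_1(a,q)$ is written $\mathrm{VCV}(a,q)$.

## 3 The frontier

**Theorem 3 (Worst-case frontier).** Let $\nu$ be an integrable law with mean $\mu$.

(i) *Achievability.* For $\lambda\ge1$, every instance with optimal law $\nu$ and every $\varepsilon\in(0,1]$, the learner of Section 4 with input $\lambda$ satisfies
$$R_T\le c\,T\bigl[\lambda s_\varepsilon n^{-\gamma}+h_\nu(\lambda\sqrt n/128)\bigr].$$

For the next two parts, let $C\ge1$ and let a strategy satisfy $R_T\le Cs_1\sqrt{KT}$ whenever the optimal arm is deterministic. Fix $x>0$ and put $B=26C\sqrt n$ and $\theta=\mu-x/2$.

(ii) *Converse at one scale.* If $t$ is $(k,x)$-admissible and $2^kB\le T$, then some instance with optimal law $\nu$ has
$$R_T\ge\frac{xT}8\exp\bigl(-B2^kp(t)\bigr).$$

(iii) *Converse at all scales.* If $K=2$, then for every $\varepsilon$,
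$$R_T(\delta_\theta,\nu)\ge\frac x{64}\bigl[T\min\{1,\Psi_\nu(B,x)\}-M_\varepsilon(x)\bigr].$$

When an admissible threshold exists, the instances in (ii) and (iii) have $s_\varepsilon\le2\sigma_\varepsilon$ for all $\varepsilon$.

*Proof of (ii).* Write $p=p(t)$ and let $\pi$ be $\nu$ conditioned on $|Y|\le t$. Its mean is $\mu-b(t)/(1-p)$. In the instance $(\delta_\theta,\pi,\dots,\pi)$ the point mass is therefore optimal, and the gap satisfies $\Delta\ge x/[2(1-p)]$. Also
$$\|Y\|_{L^2(\pi)}=\sqrt{V(t)/(1-p)}\le2^{k+1}\Delta .$$
In either version this instance has $s_1\le\|Y\|_{L^2(\pi)}+\Delta\le3\cdot2^k\Delta$. Hence some competitor $i$ has
$$\mathbb E[N_i]\le\frac{3C2^k\sqrt{KT}}{K-1}\le6C2^k\sqrt n .$$
Put $m_k=2^k\lceil12C\sqrt n\rceil$, so that $2m_k\le2^kB\le T$. By Markov's inequality, $N_i\le m_k$ with probability at least $1/2$.

Now give arm $i$ the law $\nu$ and generate all rewards in advance. Let $F_k$ be the event that the first $m_k$ rewards of arm $i$ satisfy $|Y|\le t$. Given $F_k$, these rewards are independent with law $\pi$. The event $\{N_i\le m_k\}$ does not depend on later rewards of arm $i$. Therefore
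$$\mathbb P[N_i\le m_k\mid F_k]\ge\tfrac12,\qquad \mathbb P[F_k]=(1-p)^{m_k}\ge e^{-2m_kp}\ge e^{-B2^kp}.\tag{3.1}$$
Every other arm now has gap at least $x/2$, so the event $\{N_i\le m_k\}$ costs at least $xT/4$. This proves (ii). The bound on the scale follows from $\|Y\|_{L^r(\pi)}\le2\sigma_\varepsilon$ and $|\theta-z|\le|\mu-z|+x/2\le2\sigma_\varepsilon$. ∎

*Proof of (iii).* With two arms, the second instance above is $(\delta_\theta,\nu)$ for every $k$ and $t$. Let $I$ be the finite set of $k$ with $p_k(x)<\infty$ and $2^kB\le T$. For $k\in I$ choose an admissible $t_k$ with $p(t_k)$ close to $p_k(x)$. A threshold admissible for $k$ is admissible for all larger indices, and $p(\cdot)$ is non-increasing. We may thus take $t_k$ non-decreasing in $k$.

For $k<l$ in $I$, the event $F_k$ already places the first $m_k$ rewards within $t_l$. The inequality $y^{1-\delta}\le(1-\delta)y+\delta$ gives
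$$\mathbb P[F_l\mid F_k]=(1-p(t_l))^{m_l-m_k}=\mathbb P[F_l]^{1-2^{k-l}}\le\mathbb P[F_l]+2^{k-l}.$$
Put $S=\sum_{k\in I}\mathbb P[F_k]$, and let $J$ count the $k\in I$ for which $F_k\cap\{N_2\le m_k\}$ occurs. Then $\mathbb E[J]\ge S/2$ by (3.1), and
$$\mathbb E[J^2]\le\sum_{k,l\in I}\mathbb P[F_k\cap F_l]\le3S+S^2.$$
By Cauchy–Schwarz, $\mathbb P[J>0]\ge S/[4(3+S)]\ge\min\{1,S\}/16$. Hence $R_T\ge xT\min\{1,S\}/64$.

By (2.1), the terms of $\Psi_\nu(B,x)$ with $2^kB>T$ sum to at most
$$\sum_{j\ge0}\exp\bigl(-2^jT/M_\varepsilon(x)\bigr)\le M_\varepsilon(x)/T,$$
where we used $e^{-v}\le1/(2v)$. Let $p(t_k)\to p_k(x)$ in (3.1) to conclude. ∎

Part (i) is proved in Section 4. Since $x\min\{M_\varepsilon(x),T\}\le2\sigma_\varepsilon T^{1-\gamma}$, part (iii) implies
$$\sup_{\theta<\mu}R_T(\delta_\theta,\nu)\ge\tfrac1{64}T\,h_\nu(B)-\tfrac1{32}\sigma_\varepsilon T^{1-\gamma}.$$
So $h_\nu$ controls the excess over the known-parameter rate from both sides.

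**Corollary 4 (Class frontier).** Let $A^\star\in[1,\infty]$ be the infimum of the $A\ge1$ such that
$$\Psi_\nu\Bigl(A\,(A\sigma_\varepsilon/x)^{1/(2\gamma)},\,x\Bigr)\le\frac12\tag{3.2}$$
for all $\nu\in\mathcal D$, all $x>0$ and all $\varepsilon\in\mathcal E$ with $\sigma_\varepsilon<\infty$. Then
$$A^\star/512\le\max\{1,\Lambda(\mathcal D,\mathcal E)\}\le cA^\star .$$
The learner with $\lambda=1$ meets the bound of Definition 1 with $C=c(A^\star)^2$, without knowing $\mathcal D$ or $\mathcal E$.

*Proof.* Suppose (3.2) holds and $1\le\lambda\le A$. Put $B=\lambda\sqrt n/128$ and $x_0=A\sigma_\varepsilon(A/B)^{2\gamma}$. If $\sigma_\varepsilon=0$, then $h_\nu=0$. Otherwise, for $x\ge x_0$ the first argument in (3.2) is at most $Bx_0/x$. For $v\ge1$ we have $\Psi_\nu(vB',x)\le\Psi_\nu(B',x)^v$, so
$$\Psi_\nu(B,x)\le2^{-x/x_0}\le x_0/x.$$
Thus $h_\nu(B)\le x_0\le128(A^2/\lambda)\sigma_\varepsilon n^{-\gamma}$. Apply Theorem 3(i) with $\lambda=A$ and with $\lambda=1$.

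Conversely, let $C>\max\{1,\Lambda\}$. Fix $\nu$, $\varepsilon$ and an $x$ that has an admissible threshold, and write $M=M_\varepsilon(x)$. Take $K=2$ and $n=\lceil(256C)^{1/\gamma}M\rceil$. A strategy with price $C$ satisfies the hypothesis of Theorem 3(iii), and it has
$$R_T(\delta_\theta,\nu)\le2C\sigma_\varepsilon Tn^{-\gamma}=CxT(M/n)^\gamma\le xT/256.$$
Hence $\min\{1,\Psi_\nu(26C\sqrt n,x)\}\le1/4+M/T\le1/2$. Since $\sqrt n\le\sqrt2\,(512C\sigma_\varepsilon/x)^{1/(2\gamma)}$, the test holds with $A=512C$. ∎

## 4 One learner for every class

The learner works in phases of doubling length and needs no trimming. Put $B=\lceil\lambda\sqrt n\rceil$. Phase $k\ge0$ of an arm draws two fresh blocks of $2^kB$ rewards each. For a block with mean $\bar X$, let $\hat\sigma^2$ be the average of $X_j^2$ in the raw version and of $(X_j-\bar X)^2$ in the centered version. The score of the block is
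$$\bar X+2^{-k}\hat\sigma .$$
The index $U_{i,k}$ of arm $i$ after phase $k$ is the larger of its two scores. The learner runs phase $0$ on every arm. It then repeatedly runs the next phase of an arm with the largest current index, until the horizon ends.

Generate all blocks in advance. Fix $\varepsilon$ with $s=s_\varepsilon<\infty$ and put $\rho=sn^{-\gamma}$. Let $Z=\sup_k(\mu-U_{\star,k})^+$ be the largest shortfall of the optimal index.

**Lemma 5 (Optimism).** $\mathbb E[Z]\le c\,[\rho+h_\nu(B/128)]$.

Appendix A contains the proof.

*Proof of Theorem 3(i).* Take a block of $m$ rewards of any arm $i$, and put $Y_j=X_j-z^\star$. Since $r\le2$, we have
$$\mathbb E\Bigl(\sum Y_j^2\Bigr)^{1/2}\le\mathbb E\Bigl(\sum|Y_j|^r\Bigr)^{1/r}\le s\,m^{1/r}.$$
Symmetrization and the inequality $m\hat\sigma^2\le\sum Y_j^2$ give
$$\mathbb E|\bar X-\mu_i|\le2sm^{-\gamma},\qquad\mathbb E[\hat\sigma]\le sm^{1/2-\gamma}.\tag{4.1}$$
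Hence $\mathbb E(U_{i,k}-\mu_i)^+\le\phi(2^kB)$ for the decreasing function $\phi(m)=4sm^{-\gamma}+2sBm^{-1/2-\gamma}$.

Let $\tau_i$ be the total length of the phases of arm $i$ up to and including the first with $U_{i,k}\le\mu_i+\Delta_i/2$. If $\Delta_i>2Z$, every optimal index exceeds this level, so $N_i\le\tau_i$. With $\Delta_0=64\lambda\rho$,
$$R_T\le T\Delta_0+2T\,\mathbb E[Z]+\sum_{i:\Delta_i>\Delta_0}\Delta_i\mathbb E[\tau_i].$$

For an arm in the sum, put $\bar m=n\Delta_0/\Delta_i<n$. Since $B\le2\lambda\sqrt n$, we get $\bar m\,\phi(\bar m)\le8\lambda n\rho$, that is, $\phi(\bar m)\le\Delta_i/8$. Each phase with block size at least $\bar m$ therefore has $U_{i,k}>\mu_i+\Delta_i/2$ with probability at most $1/4$, independently of the others. The first such block size $m'$ is at most $B+2\bar m$, and
$$\mathbb E[\tau_i]\le4m'+2m'\sum_{j\ge1}2^j4^{-j}=6m'.$$
Finally $\Delta_i\le2s$ and $s\sqrt n\le n\rho$ give $\Delta_i\mathbb E[\tau_i]\le792\lambda n\rho$. Sum over the arms and apply Lemma 5. ∎

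## 5 The decay scale

Let $Q(v)=\inf\{y:\mathbb P[X>y]\le v\}$ be the upper quantile function, and let $g(v)=Q(v)-Q(1/2)$. For $\beta>0$, the class $\mathcal P_\beta$ consists of the integrable laws with
$$g(v')\le2\,(v/v')^{1/\beta}g(v)\qquad(0<v'\le v\le1/4).$$
In words, upper quantiles grow at most like those of a power tail of index $\beta$. The class contains the point masses, is preserved by increasing affine maps, and grows as $\beta$ decreases. It places no condition on the lower tail. For $\beta\le1$, a member may follow a non-integrable power law over a long and unknown range.

**Theorem 6 (Two thresholds).**

(i) If $\beta>1$, then $\mathcal P_\beta\subseteq\mathrm{VCV}(10\beta/(\beta-1),1/8)$. If $\beta\le1$, no class $\mathcal V_\varepsilon(a,q)$ contains $\mathcal P_\beta$.

(ii) For every $\mathcal E$ containing $1$ and all $T\ge K\ge2$,
$$1+\Lambda_{K,T}(\mathcal P_\beta,\mathcal E)\asymp\begin{cases}1,&\beta>2/3,\\[2pt] \sqrt{\log\log(n+20)},&\beta=2/3\text{ and }K=2,\\[2pt] n^{(2-3\beta)/(12-10\beta)},&\beta<2/3.\end{cases}$$
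At $\beta=2/3$ the upper bound holds for every $K$.

Part (i) and the upper bounds are proved in Appendix B. They rest on one estimate. For $\beta<1$ put $\omega=\beta/(2-\beta)$. In the centered version, every law in $\mathcal P_\beta$ satisfies
$$2^kp_k(x)\gtrsim2^{(1-2\omega)k}M_\varepsilon(x)^{\omega-1}.\tag{5.1}$$
The right side is geometric in $k$ unless $\omega=1/2$, which is $\beta=2/3$. At that value all scales are equally dangerous. As $\beta\to0$, the finite-variance rate in (ii) approaches the assumption-free rate $K^{1/3}T^{2/3}$.

## 6 Sharpness on the decay scale

We prove the lower bounds of Theorem 6(ii) in the raw version. They use bounded laws and the exponent $\varepsilon=1$ only.

**The laws.** For $\beta\le1$ and $0<w\le1/4$, let $\nu_w$ have quantile function
$$Q(v)=\max\{v,w\}^{-1/\beta}.$$
For $v'\le v\le1/4$ we have $Q(v)/2\le g(v)\le Q(v)$ and $Q(v')\le(v/v')^{1/\beta}Q(v)$. Hence $\nu_w\in\mathcal P_\beta$.

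Now let $\beta\le2/3$ and $w\le1/36$, and put $x=\frac12w^{1-1/\beta}$. Integrating $Q$ and $Q^2$ gives
$$\mu\le\frac{2x}{1-\beta}\le6x,\qquad\sigma_1^2\le\frac{2w^{1-2/\beta}}{2-\beta}\le\frac{6x^2}w .$$
For $w<p\le1/6$, the threshold $t=p^{-1/\beta}$ satisfies
$$p(t)=p,\qquad b(t)\ge2x-p\mu\ge x,\qquad V(t)\le p^{1-2/\beta}=p^{-1/\omega}.$$
For $k\ge1$ with $4^{k-1}w<1$, choose
$$p=4^{-\omega(k-1)}w^{1-\omega}.\tag{6.1}$$
This lies in $(w,1/6]$ because $\omega\le1/2$, and $p^{-1/\omega}=4^kx^2$. The corresponding threshold is therefore $(k,x)$-admissible.

**The benchmark.** Let a strategy have price $C\ge1$ on $\mathcal P_\beta$. We may assume that $n$ is large and $C\le n^{1/6}$, since otherwise the claimed bounds hold. Take $w=10^6C^2/n$, which is then at most $1/36$. The instances of Theorem 3 built from $\nu_w$ have $s_1\le2\sigma_1\le5x/\sqrt w$, so on them
$$R_T\le CTs_1/\sqrt n\le xT/200.\tag{6.2}$$

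**Below the threshold.** Let $\beta<2/3$. Apply Theorem 3(ii) with $k=1$, which is allowed because $52C\sqrt n\le T$. With (6.1) and (6.2) it gives
$$52C\sqrt n\,w^{1-\omega}\ge\log25.$$
Substituting $w$ yields $C^{3-2\omega}\gtrsim n^{1/2-\omega}$. This is the claim, since
$$\frac{1-2\omega}{6-4\omega}=\frac{2-3\beta}{12-10\beta}.$$

**At the threshold.** Let $\beta=2/3$ and $K=2$. By (6.1), $2^kp_k(x)\le2\sqrt w$ for at least $\log_4(1/w)\ge\frac13\log n$ values of $k$. Hence
$$\Psi_{\nu_w}(26C\sqrt n,x)\ge\tfrac13\,e^{-52000C^2}\log n .$$
Also $M_1(x)\le24/w\le T/2$. Theorem 3(iii) and (6.2) give
$$\min\{1,\Psi_{\nu_w}(26C\sqrt n,x)\}\le\frac{64}{200}+\frac12<1.$$
Therefore $52000\,C^2\ge\log(\frac13\log n)$. ∎

## 7 Consequences and conclusion

**Proposition 7 (Visible laws and sets of exponents).**

(i) For $a\ge0$, $0<q\le1/2$ and every $\mathcal E$ containing $1$,
$$1+\Lambda(\mathrm{VCV}(a,q),\mathcal E)\asymp(a+q^{-1/2})^{1/2}.$$

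(ii) For every nonempty open interval $I\subseteq(0,1)$ there is a class $\mathcal D$ such that $\Lambda(\mathcal D,\mathcal E)<\infty$ if and only if $\mathcal E\cap I=\emptyset$.

Appendix C contains the proof. The worst-case bound of Do and Nguyen has a leading factor of order $(1+a)(\log T)^\gamma$. Part (i) removes the logarithm, replaces $a$ by $\sqrt a$, and shows that no further gain is possible. The two guarantees differ in other respects: their scale excludes the optimal arm, and their learner also has logarithmic gap-dependent regret.

**Examples.** If $Q(v)$ is concave in $1/v$, then for $v'\le v\le1/4$,
$$g(v')\le\frac{1/v'-2}{1/v-2}\,g(v)\le\frac{2v}{v'}\,g(v).$$
So $\mathcal P_1$ contains all Pareto laws of index above one, and our constant stays bounded as the index tends to one. A truncated non-positive law has $\mathbb E[X\mathbf 1_{|X|>t}]\le0$ for all $t$. In the raw version this gives $b(t)\le p(t)\sqrt{V(t)}$, so $p_k(x)\ge4^{-k}$. The computation (C.1) below then shows that such laws pass the test with a universal constant.

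**Conclusion.** Worst-case adaptation tolerates far more hidden upside than visibility permits, provided the chances of missing it have a small sum over scales. We leave two questions open. How does the price at $\beta=2/3$ depend on $K$? What is the test when the promised exponents exclude $\varepsilon=1$?

## Appendix A. Optimism

**Lemma 8 (One block).** Take $m$ independent rewards of law $\nu$, an integer $k\ge0$ and $y>0$. Let
$$G=\Bigl\{\mu-\bar X\ge y,\ \ \tfrac1m\textstyle\sum_j Y_j^2\le4^{k+2}y^2\Bigr\}.$$
Then
$$\mathbb P[G]\le\max\bigl\{\exp(-m4^{-k}/10240),\ \exp(-m\,p_{k+5}(y/4)/4)\bigr\}.$$

*Proof.* Rescale so that $y=2^{-k-2}$. The second condition in $G$ becomes $\frac1m\sum Y_j^2\le1$, and the first entry of the maximum is $e^{-my^2/640}$.

If $\mathbb E[Y^2]\le4$, take $t=\infty$, with $p(t)=b(t)=0$. Otherwise choose $t$ with $\mathbb E\min\{Y^2,t^2\}=4$. Write $p,V,b$ for the values at $t$, so that $V\le4$. For finite $t$ we have $p\le4/t^2$, and the inequality $e^{-v}\le1-\frac12\min\{v,1\}$ gives
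$$\mathbb P[G]\le e^{m/t^2}\bigl(\mathbb E e^{-Y^2/t^2}\bigr)^m\le e^{-m/t^2}\le e^{-mp/4}.$$
This proves the lemma if $p>y^2/160$. It also proves it if $p\le y^2/160$ and $b\ge y/4$, because $t$ is then $(k+5,y/4)$-admissible.

In the remaining case $p\le y^2/160$ and $b<y/4$. Put $d=\mathbb E[Y\mathbf 1_{|Y|\le t}]$ and $b'=\mathbb E[Y]-d$. Then $|d|\le2$ and $(1-p)b'=b+pd$, so $b'\le y/2$. For all real $v$ we have $e^{v-v^2}\le\min\{2,1+v+v^2\}$. Hence, for $\eta>0$,
$$\mathbb E\,e^{\eta(\mu-X)-\eta^2Y^2}\le e^{\eta\mathbb E[Y]}(1+p-\eta d+4\eta^2)\le e^{\eta y/2+4\eta^2+p}.$$
On $G$ the exponents $\eta(\mu-X_j)-\eta^2Y_j^2$ average at least $\eta y-\eta^2$. Markov's inequality with $\eta=y/20$ gives
$$\mathbb P[G]\le e^{-m(y^2/80-p)}\le e^{-my^2/160}.\qquad∎$$

*Proof of Lemma 5.* Write $h=h_\nu(B/128)$ and fix $x>4(\rho+h)$. Let $f_k$ be the probability that one block of phase $k$ of the optimal arm scores at most $\mu-x$. The two blocks of a phase are independent, so
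$$\mathbb P[Z>x]\le\sum_kf_k^2\le\Bigl(\sum_kf_k\Bigr)^2.\tag{A.1}$$
We split the sum according to the block size $m=2^kB$.

*Blocks with $m<B^2$.* A score at most $\mu-x$ implies $D:=\mu-\bar X\ge x$ and $\hat\sigma\le2^kD$. In both versions $(\frac1m\sum Y_j^2)^{1/2}\le\hat\sigma+D$. So the event $G$ of Lemma 8 occurs for the value $y\in\{x,2x,4x,\dots\}$ with $y\le D<2y$.

Put $v_k=B^2/m=m4^{-k}>1$. By (4.1) and $B^2\ge n$,
$$\mathbb P[G]\le2sm^{-\gamma}/y\le2\sqrt{v_k}\,\rho/y.$$
Combine this with Lemma 8, and bound a minimum by a weighted geometric mean:
$$\mathbb P[G]\le e^{-v_k/40960}\bigl(2\sqrt{v_k}\,\rho/y\bigr)^{3/4}+\exp\Bigl(-\frac B{128}\,2^{k+5}p_{k+5}(y/4)\Bigr).$$
The $v_k$ form a geometric progression of ratio $1/2$, so the first terms sum over $k$ to at most $c(\rho/y)^{3/4}$. The second terms sum to at most $\Psi_\nu(B/128,y/4)$, which is at most $4h/y$ because $y/4>h$. After summing over $y$, these blocks contribute at most $c(\rho/x)^{3/4}+8h/x$ to $\sum_kf_k$.

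*Blocks with $m\ge B^2$.* Put $\xi=X-\mu$, so that $\|\xi\|_r\le2s$. Since $m\ge n$,
$$\mathbb E[|\xi|\mathbf 1_{|\xi|>mx}]\le x(2sm^{-\gamma}/x)^r\le x/2.$$
Truncation at $mx$ and Chebyshev's inequality give
$$f_k\le\mathbb P[\bar X\le\mu-x]\le4m\,\mathbb E\min\{1,\xi^2/(mx)^2\}.$$
These block sizes are $2^jm'$ for $j\ge0$ and some $m'\ge n$. For every $v\ge0$ we have
$$\sum_{j\ge0}\min\{2^j,2^{-j}v^2\}\le4\min\{v,v^2\}\le4v^r.$$
Taking $v=|\xi|/(m'x)$ bounds the contribution of these blocks by $16(2\rho/x)^r\le32\rho/x$.

Together the two ranges give $\sum_kf_k\le c((\rho+h)/x)^{3/4}$. By (A.1), $\mathbb P[Z>x]\le c((\rho+h)/x)^{3/2}$. Integrate over $x$. ∎

## Appendix B. Upper bounds on the decay scale

**A quantile bound.** Let $\nu\in\mathcal P_\beta$ and $z\in\mathbb R$. Let $E$ omit probability $p\in(0,1/8]$, and suppose $V=\mathbb E[(X-z)^2\mathbf 1_E]<\infty$. With $\tau=\sqrt{V/p}$, Markov's inequality gives $\mathbb P[|X-z|>\tau]\le2p\le1/4$. Hence
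$$z-\tau\le Q(1/2)\le Q(2p)\le z+\tau,$$
and $g(2p)\le2\tau$. The definition of $\mathcal P_\beta$ yields
$$Q(v)-z\le5\,(2p/v)^{1/\beta}\sqrt{V/p}\qquad(0<v\le p).\tag{B.1}$$

**Proof of Theorem 6(i).** For $\beta>1$ take $z=\mu_E$. Then
$$\mu-\mu_E=\mathbb E[(X-z)\mathbf 1_{E^c}]\le\int_0^p(Q(v)-z)\,dv\le\frac{10\beta}{\beta-1}\sqrt{pV},$$
which gives the inclusion. For the second claim use the laws $\nu_w\in\mathcal P_1$ of Section 6 and $E=(-\infty,1/q]$. For $w<q$ this set omits probability $q$, and the retained law is bounded and does not depend on $w$. The mean $1+\log(1/w)$ diverges as $w\to0$, and so does $b_E$. ∎

**Proof of (5.1).** Work in the centered version with $\mu=0$. Let $t$ be $(k,x)$-admissible, and write $p=p(t)$ and $M=M_\varepsilon(x)\ge2$. We must show $p\gtrsim4^{-\omega k}M^{\omega-1}$. This is clear if $p>1/8$, so let $p\le1/8$.

We have $x\le b(t)\le\int_0^pQ$. Hölder's inequality gives $\int_0^{1/M}Q\le\sigma_\varepsilon M^{-\gamma}=x/2$, and (2.1) gives $p\ge1/M$. By (B.1) and $\beta<1$,
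$$\frac x2\le\int_{1/M}^pQ(v)\,dv\lesssim p^{1/\beta-1/2}M^{1/\beta-1}\,2^kx .$$
Since $1/\beta-1/2=1/(2\omega)$ and $2\omega(1/\beta-1)=1-\omega$, this is the claim. ∎

**A sufficient bound on the series.** Put $B=\lambda\sqrt n/128$. Suppose that, for some $\kappa\ge1/2$ and all $x$,
$$\min\{1,\Psi_\nu(B,x)\}\lesssim\bigl(\lambda^2M_\varepsilon(x)/n\bigr)^\kappa.\tag{B.2}$$
The right side equals $(x_0/x)^{\kappa/\gamma}$ with $x_0=2\sigma_\varepsilon(\lambda^2/n)^\gamma$, and $\kappa/\gamma\ge1$. Hence $h_\nu(B)\lesssim x_0\le2\lambda\sigma_\varepsilon n^{-\gamma}$. By Theorem 3(i), the price is $\lesssim\lambda$ once (B.2) holds uniformly over the class and over $\varepsilon$.

**Upper bounds of Theorem 6(ii).** The classes are nested, so we may assume $\beta<1$. Write $M=M_\varepsilon(x)$. We may also assume $M\ge2$, since otherwise the series is empty.

*Case $\beta>2/3$.* Here $\omega>1/2$. By $e^{-v}\le1/v$, (5.1) and (2.1),
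$$\Psi_\nu(B,x)\lesssim\frac{\sqrt M}B\sum_k\min\Bigl\{\bigl(2^k/\sqrt M\bigr)^{2\omega-1},\ \sqrt M/2^k\Bigr\}\lesssim\frac{\sqrt M}B .$$
This is (B.2) with $\lambda=1$ and $\kappa=1/2$.

*Case $\beta<2/3$.* Now (5.1) and $e^{-v}\le1/v$ give $\Psi_\nu(B,x)\lesssim M^{1-\omega}/B$. The choice $\lambda=n^{(1-2\omega)/(6-4\omega)}$ satisfies $\lambda\sqrt n=(n/\lambda^2)^{1-\omega}$. So (B.2) holds with $\kappa=1-\omega$.

*Case $\beta=2/3$.* Put $L=\log\log(n+20)\ge1$ and $\lambda=\sqrt L$. By (5.1) and (2.1), a universal $c_0\in(0,1]$ satisfies
$$B2^kp_k(x)\ge v\max\{1,2^k/\sqrt M\},\qquad\text{where }v=c_0B/\sqrt M .$$
If $v\ge6L$, then $\sqrt M\le B\le n+20$, and
$$\Psi_\nu(B,x)\le(3+\log_2\sqrt M)\,e^{-v}\le e^{3L-v}\le e^{-v/2}\le6L/v.$$
For every $v$ we therefore have $\min\{1,\Psi_\nu(B,x)\}\le6L/v\lesssim\sqrt{LM/n}$. This is (B.2) with $\kappa=1/2$. ∎

## Appendix C. Proof of Proposition 7

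**Part (i), upper bound.** Work in the centered version and put $\bar a=a+q^{-1/2}$. A $(k,x)$-admissible threshold either has $p(t)>q$ or satisfies $x\le b(t)\le a\sqrt{p(t)}\,2^kx$. In both cases $p(t)\ge4^{-k}\bar a^{-2}$. With (2.1) and $M=M_\varepsilon(x)$,
$$\Psi_\nu(B,x)\le\frac1B\sum_k\min\{\bar a^22^k,\,M2^{-k}\}\le\frac{4\bar a\sqrt M}B .\tag{C.1}$$
This is (B.2) with $\lambda=\sqrt{\bar a}$ and $\kappa=1/2$.

**Part (i), lower bound.** Work in the raw version. If (3.2) holds at $\varepsilon=1$, each term of the series is at most $1/2$, so
$$A^2\,\frac{\sigma_1}x\,2^kp_k(x)\ge\log2 .\tag{C.2}$$
By Corollary 4 and $A\ge1$, it suffices to deduce $A^2\gtrsim q^{-1/2}$ for $q\le1/4$ and $A^2\gtrsim a$ for $a\ge1$. We use two laws adapted from the exchange bounds of Do and Nguyen.

For $q\le1/4$, the law Bernoulli$(2q)$ is in $\mathrm{VCV}(0,q)$, since both atoms have mass above $q$. The threshold $0$ is $(0,q)$-admissible, with $p(0)=2q$ and $\sigma_1=\sqrt{2q}$. So (C.2) gives $A^2\gtrsim q^{-1/2}$.

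For $a\ge1$ and small $p$, take
$$\nu=(1-p)\bigl(\tfrac34\delta_0+\tfrac14\delta_{-1}\bigr)+p\,\delta_y,\qquad y=\frac a{4\sqrt p}.$$
Its mean is negative, and the atom at $0$ is too heavy to omit. Any omission that includes $-1$ leaves a non-negative conditional mean, so $b_E<0$. Omitting $y$ alone gives $b_E\sim a\sqrt p/4$ as $p\to0$, while the permitted amount is asymptotic to $\sqrt3\,a\sqrt p/4$. Thus $\nu\in\mathrm{VCV}(a,q)$.

Put $x=a\sqrt p/4$ and choose $k$ with $1/2\le2^kx\le1$. The threshold $1$ is $(k,x)$-admissible, with $p(1)=p$, and $\sigma_1\le a$. So (C.2) gives $16A^2/a\ge\log2$. ∎

**Part (ii).** Let $(\gamma_-,\gamma_+)\subseteq(0,1/2)$ be the image of $I$ under $\varepsilon\mapsto\gamma$. For $0<p\le1/4$ put
$$w=1-p-p^3,\qquad t_1=p^{-1-\gamma_-},\qquad t_2=p^{-3+\gamma_+},$$
so that $1<t_1<t_2$. Consider the law with mass $w$ at $-1$, masses $\frac12(p\pm w/t_1)$ at $\pm t_1$, and mass $p^3/2$ at each of $\pm t_2$. Its mean is zero, so its raw and centered quantities agree. Let $\mathcal D$ consist of these laws and the point masses, whose series are empty.

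Only thresholds in $[1,t_1)$ have $b(t)>0$, and they have $b(t)=V(t)=w$. Thus $p_k(x)=p+p^3$ when $2^{-k}\sqrt w\le x\le w$, and $p_k(x)=\infty$ otherwise. From $\sigma_\varepsilon^r=w+pt_1^r+p^3t_2^r$ we obtain
$$\zeta\le\sigma_\varepsilon p^{2\gamma}\le3\zeta,\qquad\text{where }\zeta=\max\{p^{\gamma-\gamma_-},\,p^{\gamma_+-\gamma}\}.$$

If $\varepsilon\notin I$, then $\zeta\ge1$. For $x\le1$ and $A=2$, the first argument in (3.2) is at least $2/p$. The series is then at most $\sum_ke^{-2^{k+1}}<1/2$. For $x>1$ it is empty.

If $\varepsilon\in I$, then $\zeta\to0$ as $p\to0$. At $x=w$, the term $k=1$ of (3.2) is at least
$$\exp\bigl(-4A(3A\zeta/w)^{1/(2\gamma)}\bigr),$$
which tends to one for every fixed $A$. Corollary 4 completes the proof. ∎
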